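\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{\cO}}
\newcommand{\qh}{\widehat{q}}
\newcommand{\lh}{\widehat{\ell}}
\newcommand{\ql}{\underline{q}}
\newcommand{\Pl}{\underline{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
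\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Simplified Analysis for Adversarial Linear Mixture MDPs\\
with Bandit Feedback and Unknown Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the $\Ot(d\sqrt{HS^3K}+\sqrt{HSAK})$ high-probability regret bound of \citet{LZZ24} for adversarial linear mixture MDPs with bandit feedback and unknown transition. Here $d$ is the feature dimension, $H$ is the horizon, and $S$, $A$ and $K$ count the states, actions and episodes. We give a short, self-contained proof for their algorithm and parameters, with explicit constants and a smaller logarithmic factor. The simplification has three sources. (i) All plausible occupancy measures dominate one sub-probability measure, so conservation of mass bounds their differences. (ii) With this measure, one inequality covers the model error, the learner's estimation bias and the stability of mirror descent. (iii) The exponentiated square loss is a supermartingale, so no special inequality for correlated noise is needed. As in the original proof, mirror descent must run on a convex set. We make this requirement explicit and show that the bound is false without it.
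\end{abstract}

\section{INTRODUCTION}

In an adversarial Markov decision process (MDP), the dynamics are fixed and the losses change arbitrarily between episodes \citep{EKM09}. If the dynamics are unknown and only the incurred losses are observed, the learner must estimate both, and errors in the dynamics spread to the loss estimates. Linear mixture MDPs \citep{AJSWY20} make the dynamics easier to learn by placing the kernel of each stage in a known $d$-dimensional linear family.

For this problem, \citet{ZYWL23} obtained regret $\Ot(dS^2\sqrt K+\sqrt{HSAK})$. \citet{LZZ24} lowered the first term to $\Ot(d\sqrt{HS^3K})$ with the algorithm \textsf{VLSUOB-REPS}. Their proof adapts a Bernstein-type self-normalized inequality from dynamic assortment, compares occupancy measures through an expansion over paths, and bounds four regret terms separately.

In this work, we prove their theorem without these three devices. The main object is the entrywise minimum of the kernels in the confidence set. Its rows sum to at most one, so a chain driven by it loses mass. Every plausible occupancy measure lies above that of this chain, and can exceed it only by the mass lost. One inequality then charges the learner's loss to the lost mass and to the progress of mirror descent. These two quantities telescope against a log-determinant and a relative entropy, respectively. The only results we quote are the inequalities of Hoeffding, Azuma and Ville, and the Pythagorean inequality for relative entropy. Table~\ref{tab} compares the two proofs.

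\begin{table}[t]
\caption{The two analyses of \textsf{VLSUOB-REPS}. Both also use a log-determinant potential and implicit exploration for the comparator.}
\label{tab}
\medskip
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{lXX}
\toprule
\textbf{Step} & \textbf{\citet{LZZ24}} & \textbf{This work}\\
\midrule
Confidence set & Variance bound, two truncated Gaussians, a quoted bound on their normalizers & Hoeffding's lemma and a Gaussian integral\\
Occupancy difference & Expansion over paths and telescoping products of kernels & Conservation of mass\\
Error, bias, stability & Three separate bounds & One inequality, \eqref{eq:episode}\\
Concentration for these & Freedman-type, Azuma and implicit exploration inequalities & Azuma's inequality, once\\
\midrule
Logarithm in first term & $\log^2$ & $\log^{3/2}$\\
Failure probability & $5\zeta$ & $3\zeta$\\
\bottomrule
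\end{tabularx}
\end{table}

One point in the statement needs care. The original proof applies the Pythagorean inequality to the decision set of mirror descent, and so presumes that this set is convex. If one parameter is shared by all rows of a kernel, it need not be. We then take its convex hull, which changes nothing whenever the presumption holds. Proposition~\ref{prop} shows that the regret can be linear if the hull is omitted.

\paragraph{Organization.} Section~\ref{sec:related} credits earlier work and Section~\ref{sec:setup} fixes the model. Section~\ref{sec:alg} recalls the algorithm. The regret bound is proved in Section~\ref{sec:regret}, with two short calculations in Appendices~\ref{app:conf} and~\ref{app:leak}. Appendix~\ref{app:counter} gives the counterexample, which the proof does not use. Appendix~\ref{app:support} states the quoted inequalities.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Lambda^2=x^\top\Lambda x$. Logarithms are natural. Products, quotients, exponentials and inequalities of functions on state-action pairs are entrywise, and $\ip fg=\sum_{s,a}f(s,a)g(s,a)$, where $s$ ranges over non-terminal states.

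\section{RELATED WORK}
\label{sec:related}

\paragraph{RL with adversarial losses.} Entropic mirror descent on occupancy measures, with its telescoping analysis, is due to \citet{ZN13}. \citet{RM19} extended it to unknown transitions. \citet{JJLSY20} introduced upper occupancy bounds and the four-term decomposition followed by \citet{LZZ24}. We treat the comparator as they do, by the implicit exploration argument of \citet{Neu15}. For tabular MDPs, \citet{LT26} and \citet{Zhang26} recently reached the optimal leading term $\Ot(H\sqrt{SAK})$ with different algorithms. That rate does not imply the bound studied here, whose $A$-dependent term is smaller by a factor $\sqrt H$.

\paragraph{RL with adversarial losses and linear mixture transitions.} Besides the two papers discussed above, \citet{CZL26} study the same setting through policy optimization with dilated bonuses. They note that a confidence ellipsoid for a shared parameter is not rectangular, and replace it by a rectangular set. We know of no analysis of \textsf{VLSUOB-REPS} other than the original.

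\paragraph{Lower kernels.} Splitting off the common part of several kernels is Doeblin's minorization idea. Sub-stochastic kernels occur in the algorithms of \citet{JLRCWL23}, \citet{Zhang26} and \citet{LT26}, and the last of these also uses the monotonicity of occupancy measures in the kernel. The bonus of \citet{LWL21} contains a relative gap between upper and lower occupancy bounds, like the one in \eqref{eq:episode}. Here the lower kernel appears only in the analysis.

\paragraph{Confidence sets by mixing.} We use the method of mixtures \citep{Robbins70,APS11} in its likelihood-ratio form \citep{KKMM25,CFKN25}, with the square loss in place of the log loss. The one-step inequality behind this is closely related to the mixability of the Brier score \citep{VZ09}. Self-normalized bounds for sub-Gaussian vector noise are also known; see, for example, \citet{JP20}.

\section{PROBLEM SETUP}
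\label{sec:setup}

\paragraph{Episodic adversarial MDPs.} The $S$ states form disjoint layers $\cS_1,\dots,\cS_{H+1}$ of sizes $S_1,\dots,S_{H+1}$, with $\cS_1=\{s_1\}$ and a single terminal state in $\cS_{H+1}$. In particular $S\ge H+1\ge2$. The action set $\cA$ has size $A$. A kernel assigns to each $(s,a)\in\cS_h\times\cA$, $h\in[H]$, a distribution on $\cS_{h+1}$. The true kernel $P$ is unknown.

In episode $k\in[K]$, the adversary picks a loss function $\ell_k$ with values in $[0,1]$ and the learner picks a policy $\pi_k$. Both may depend on earlier episodes. Starting from $s_1$, the learner draws $a_{k,h}\sim\pi_k(\cdot\mid s_{k,h})$ and $s_{k,h+1}\sim P(\cdot\mid s_{k,h},a_{k,h})$, and sees $\ell_k$ only at the $H$ visited pairs. Let $\I_k$ be the indicator function of these pairs. Let $\cF_k$ contain the first $k-1$ episodes and $\ell_1,\dots,\ell_k$, and put $\E_k=\E[\,\cdot\mid\cF_k]$.

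\paragraph{Linear mixture MDPs.} The structural assumption is as follows.

\begin{definition}
The MDP is a $B$-bounded linear mixture MDP if $P(s'\mid s,a)=\phi(s'\mid s,a)^\top\theta_h^*$ on $\cS_h\times\cA\times\cS_{h+1}$, for known $\phi(s'\mid s,a)\in\R^d$ of Euclidean norm at most $1$ and unknown $\theta_h^*\in\R^d$ of Euclidean norm at most $B$.
\end{definition}

\paragraph{Occupancy measure.} Let $q^{P',\pi}(s,a)$ be the probability that policy $\pi$ visits $(s,a)$ under kernel $P'$, and write $q(s)=\sum_aq(s,a)$. An occupancy measure has mass one on each of the first $H$ layers. For a set $\cP$ of kernels, $\Delta(\cP)$ is the set of all $q^{P',\pi}$ with $P'\in\cP$. With $q_k=q^{P,\pi_k}=\E_k[\I_k]$, the regret is
\[
\Reg(K)=\sum_{k=1}^K\ip{q_k-q^*}{\ell_k},
\]
where $q^*=q^{P,\pi^*}$ and $\pi^*$ is a best policy in hindsight.

\section{THE ALGORITHM}
\label{sec:alg}

This section recalls the three components of \textsf{VLSUOB-REPS} \citep{LZZ24}. Fix $\zeta\in(0,1)$.

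\subsection{Transition Estimator}

Write $\phi_{i,h}(s')=\phi(s'\mid s_{i,h},a_{i,h})$. For $k\ge2$, let $\lambda_k=d\log(kS)\ge d$ and
\begin{align*}
F_{k,h}(\theta)&=\sum_{i<k}\sum_{s'\in\cS_{h+1}}\big(\phi_{i,h}(s')^\top\theta-\I\{s'=s_{i,h+1}\}\big)^2,\\
\Lambda_{k,h}&=\lambda_kI+\sum_{i<k}\sum_{s'\in\cS_{h+1}}\phi_{i,h}(s')\phi_{i,h}(s')^\top.
\end{align*}
The estimator $\theta_{k,h}$ minimizes $F_{k,h}(\theta)+\lambda_k\|\theta\|_2^2$. If $c_{k,h}\ge0$ denotes the minimum, then
\begin{equation}
\label{eq:square}
F_{k,h}(\theta)+\lambda_k\|\theta\|_2^2=c_{k,h}+\|\theta-\theta_{k,h}\|_{\Lambda_{k,h}}^2 .
\end{equation}
The AM--GM inequality for the eigenvalues gives
\begin{equation}
\label{eq:det}
\det\Lambda_{k,h}\le\big(\lambda_k+(k-1)S/d\big)^d .
\end{equation}
The confidence ellipsoid is $\cC_{k,h}=\{\theta:\|\theta-\theta_{k,h}\|_{\Lambda_{k,h}}\le\beta_k\}$, where
\[
\beta_k=\Big(B+\frac14\Big)\sqrt{\lambda_k}+\frac{2L_k}{\sqrt{\lambda_k}},
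\qquad
L_k=2\log\frac H\zeta+d\log\Big(4+\frac{4Sk}{\lambda_kd}\Big).
\]

\begin{lemma}
\label{lem:conf}
Let $\cE$ be the event that $\theta_h^*\in\cC_{k,h}$ for all $k\ge2$ and $h\in[H]$. However the policies are chosen, $\Pr[\cE]\ge1-\zeta$.
\end{lemma}

\begin{remark}
\citet{LZZ24} reach this ellipsoid through an inequality of \citet{PG22}, which builds on \citet{FACF20}, because the coordinates of the one-hot target are dependent. The proof in Appendix~\ref{app:conf} never separates the coordinates. A linear function of a one-hot vector is a single bounded random variable, so Hoeffding's lemma applies to it directly.
\end{remark}

The confidence set $\cP_k$ consists of the kernels whose entries in each layer $h$ have the form $\phi(s'\mid s,a)^\top\theta$ with $\theta\in\cC_{k,h}$. One may require a single $\theta$ per layer, or let it depend on $(s,a)$, or on $(s,a,s')$. Our proof covers all three readings. For $k=1$, or if this set is empty, $\cP_k$ is the set of all kernels. Thus $\cP_k$ is compact and $\cF_k$-measurable, and on $\cE$ it contains $P$.

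\subsection{Loss Estimator}

Given $\gamma>0$, the upper occupancy bound and the loss estimator are
\[
u_k(s,a)=\max_{P'\in\cP_k}q^{P',\pi_k}(s,a),
\qquad
\lh_k=\frac{\ell_k\,\I_k}{u_k+\gamma}.
\]

\subsection{Online Mirror Descent}

Let $D(q\|r)=\sum_{s,a}\big(q\log(q/r)-q+r\big)(s,a)$ and $\cD_k=\conv\Delta(\cP_k)$. Starting from $\qh_1(s,a)=1/(S_hA)$ for $s\in\cS_h$, the algorithm computes
\begin{equation}
\label{eq:omd}
\qh_{k+1}\in\argmin_{q\in\cD_{k+1}}\ \eta\ip q{\lh_k}+D(q\|\qh_k).
\end{equation}
It plays $\pi_k(a\mid s)=\qh_k(s,a)/\qh_k(s)$, taken to be uniform if $\qh_k(s)=0$.

\citet{LZZ24} write the update without the convex hull. When $\theta$ may vary between rows, the hull adds nothing, since a mixture of two occupancy measures is the occupancy measure of a kernel whose rows are mixtures of the corresponding rows. When $\theta$ is shared, $\Delta(\cP_k)$ can be non-convex. The Pythagorean step of the original proof is then unavailable, and no other argument can replace it.

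\begin{proposition}
\label{prop}
Suppose that $\theta$ is shared within each layer and that \eqref{eq:omd} is run on $\Delta(\cP_{k+1})$ without the hull. For fixed $\zeta$ and all large $A$, there is an instance with $H=d=2$, $S=6$, $B=1$ and $K=\lceil A^{3/2}\rceil$ on which $\Reg(K)\ge(K-2)/2$ with probability at least $1-\zeta$.
\end{proposition}

On these instances the desired bound is $\Ot(K^{5/6})$. The theorem must therefore be read with a convex decision set, as in \eqref{eq:omd}.

\section{REGRET GUARANTEE}
\label{sec:regret}

We state the bound, introduce the lower kernel, and then prove the bound.

\subsection{Regret Upper Bound}

\begin{theorem}
\label{thm}
Let $\eta=\gamma=\sqrt{H\log(HSA/\zeta)/(KSA)}$ and $\beta=(B+5)\sqrt{d\log(KS)}+4\log(H/\zeta)$. With probability at least $1-3\zeta$, \textsf{VLSUOB-REPS} satisfies
\[
\Reg(K)\le4\beta\sqrt{dHS^3K\log(2KS)}+4\sqrt{HSAK\log(HSA/\zeta)} .
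\]
\end{theorem}

\begin{remark}
With $B$ treated as a constant, as in \citet{LZZ24}, the first term is $\cO\big(d\sqrt{HS^3K}\log^{3/2}(KS/\zeta)\big)$. This implies their Theorem~1, which has the factor $\log^2(dSK/\zeta)$, the same second term, and probability $1-5\zeta$.
\end{remark}

\begin{remark}
Update \eqref{eq:omd} uses $\cP_{k+1}$, as does the appendix of \citet{LZZ24}. Their main text uses $\cP_k$. For that lagged update, Theorem~\ref{thm} holds with the first term doubled; see the end of Appendix~\ref{app:leak}.
\end{remark}

\subsection{Occupancy Measure Difference}

Define the \emph{lower kernel} and the mass it loses at each pair by
\[
\Pl_k(s'\mid s,a)=\min_{P'\in\cP_k}P'(s'\mid s,a),
\qquad
w_k(s,a)=1-\sum_{s'}\Pl_k(s'\mid s,a)\in[0,1].
\]
Let $\ql_k$ be the occupancy measure of $\pi_k$ under $\Pl_k$. That is,
\[
\ql_k(s_1)=1,\qquad
\ql_k(s,a)=\ql_k(s)\,\pi_k(a\mid s),\qquad
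\ql_k(s')=\sum_{s,a}\ql_k(s,a)\,\Pl_k(s'\mid s,a).
\]

\begin{lemma}[Conservation of mass]
\label{lem:mass}
We always have $\ql_k\le\qh_k$ and $\ql_k\le u_k$. If $P\in\cP_k$, then
\[
\|u_k-\ql_k\|_1\le S\ip{q_k}{w_k}.
\]
\end{lemma}

\begin{proof}
Every $q\in\Delta(\cP_k)$ satisfies the linear conditions $q(s_1)=1$ and $q(s')\ge\sum_{s,a}q(s,a)\Pl_k(s'\mid s,a)$, hence so does every $q\in\cD_k$. If also $q(s,a)=q(s)\pi_k(a\mid s)$, induction over the layers gives $q\ge\ql_k$. This applies to $\qh_k$ and to $q^{P',\pi_k}$ for each $P'\in\cP_k$, which proves the first two claims.

From layer $h$ to layer $h+1$, the mass of $\ql_k$ drops by $\sum_{s\in\cS_h,a}\ql_k(s,a)w_k(s,a)$. So the nonnegative function $q^{P',\pi_k}-\ql_k$ has mass at most $\ip{\ql_k}{w_k}$ on each layer, and in particular at each state. Hence
\[
q^{P',\pi_k}(s,a)-\ql_k(s,a)\le\pi_k(a\mid s)\,\ip{\ql_k}{w_k}.
\]
Maximize over $P'\in\cP_k$, sum over $(s,a)$, and use $\ql_k\le q_k$, which holds when $P\in\cP_k$.
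\end{proof}

The lost mass is small along the observed trajectories. This is the log-determinant argument of \citet{APS11}, in the vector form used by \citet{LZZ24}. It is proved in Appendix~\ref{app:leak}.

\begin{lemma}
\label{lem:leak}
On $\cE$, we have $\sum_{k=1}^K\ip{\I_k}{w_k}\le H+\beta\sqrt{8dHSK\log(2KS)}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm}}
\label{sec:proof}

Let $u\ge0$, $\ell\in[0,1]$ and $x=\eta\ell/(u+\eta)$. The bounds $e^{\pm x}\ge1\pm x$ can be written as $(1+x)(1-e^{-x})\ge x\ge(1-x)(e^x-1)$. Multiplying by $u+\eta$ and using $\ell\le1$ gives
\begin{equation}
\label{eq:scalar}
(u+2\eta)(1-e^{-x})\ \ge\ \eta\ell\ \ge\ u\,(e^x-1).
\end{equation}

\paragraph{Bounding the loss of one episode.} Put $g_k=\ql_k\ell_k/(u_k+2\eta)$. It is $\cF_k$-measurable, and its values lie in $[0,1]$ by Lemma~\ref{lem:mass}. On $\cE$ we have $q_k\le u_k$, so the same lemma gives
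\begin{equation}
\label{eq:episode}
\ip{q_k}{\ell_k-g_k}
=\Big\langle\frac{q_k\ell_k}{u_k+2\eta},\ u_k-\ql_k+2\eta\Big\rangle
\le S\ip{q_k}{w_k}+2\eta SA .
\end{equation}
The variable $\ip{\I_k}{g_k+Sw_k}$ always lies in $[0,2HS]$, and its conditional mean is $\ip{q_k}{g_k+Sw_k}$. By Azuma's inequality, on $\cE$ and outside an event of probability at most $\zeta$,
\begin{equation}
\label{eq:azuma}
\sum_k\ip{q_k}{\ell_k}
\le\sum_k\ip{\I_k}{g_k}+S\sum_k\ip{\I_k}{w_k}+2\eta SAK+HS\sqrt{2K\log(1/\zeta)} .
\end{equation}

\paragraph{Bounding the first sum.} Let $r_k=\qh_ke^{-\eta\lh_k}$. By the definition of $D$, for every $q$,
\[
D(q\|r_k)=D(q\|\qh_k)+\eta\ip q{\lh_k}-\ip{\qh_k}{1-e^{-\eta\lh_k}} .
\]
Thus $\qh_{k+1}$ minimizes $D(\cdot\|r_k)$ over $\cD_{k+1}$. On $\cE$ this set contains $q^*$, so the Pythagorean inequality gives $D(q^*\|\qh_{k+1})\le D(q^*\|r_k)$. These divergences are finite by induction on $k$. Using $\ql_k\le\qh_k$ and the left half of \eqref{eq:scalar}, we get
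\[
\eta\ip{\I_k}{g_k}\le\ip{\qh_k}{1-e^{-\eta\lh_k}}
\le\eta\ip{q^*}{\lh_k}+D(q^*\|\qh_k)-D(q^*\|\qh_{k+1}).
\]
Since $D\ge0$ and $D(q^*\|\qh_1)\le H\log(SA)$, summing over $k$ gives
\begin{equation}
\label{eq:telescope}
\sum_k\ip{\I_k}{g_k}\le\sum_k\ip{q^*}{\lh_k}+\frac{H\log(SA)}\eta .
\end{equation}

\paragraph{Bounding the comparator's estimated loss.} Fix $(s,a)$ and omit it from the notation. Let $\chi_k=\I\{P\in\cP_k\}$, which is $\cF_k$-measurable. If $\chi_k=1$, then $q_k\le u_k$, and the right half of \eqref{eq:scalar} gives
\[
\E_ke^{\eta\lh_k}=1+q_k\big(e^{\eta\ell_k/(u_k+\eta)}-1\big)\le1+\eta\ell_k\le e^{\eta\ell_k}.
\]
Hence $\E\exp\big(\eta\sum_k\chi_k(\lh_k-\ell_k)\big)\le1$. By Markov's inequality and a union bound, with probability at least $1-\zeta$ this exponent is at most $\log(SA/\zeta)$ at every pair. On $\cE$ all $\chi_k$ equal one. Weighting by $q^*$, which has total mass $H$, we obtain
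\begin{equation}
\label{eq:ix}
\sum_k\ip{q^*}{\lh_k}\le\sum_k\ip{q^*}{\ell_k}+\frac{H\log(SA/\zeta)}\eta .
\end{equation}

\paragraph{Combining the bounds.} Chain \eqref{eq:azuma}, \eqref{eq:telescope} and \eqref{eq:ix}, and apply Lemmas~\ref{lem:conf} and~\ref{lem:leak}. With probability at least $1-3\zeta$,
\[
\Reg(K)\le2\eta SAK+\frac{2H\log(SA/\zeta)}\eta+\beta\sqrt{8dHS^3K\log(2KS)}+HS\big(1+\sqrt{2K\log(1/\zeta)}\big).
\]
By the choice of $\eta$, the first two terms sum to at most $4\sqrt{HSAK\log(HSA/\zeta)}$. The last term is at most $\beta\sqrt{HS^3K}$, because $H\le S$ and $1+\sqrt{2\log(1/\zeta)}\le2+\log(1/\zeta)\le\beta$. Since $\sqrt8+1\le4$, the theorem follows. \qed

\section{CONCLUSION}

We gave a short proof of the regret bound of \citet{LZZ24}, based on comparing all plausible occupancy measures with one lower measure. We also showed that the bound requires a convex decision set. The proof leaves the factor $S^{3/2}$ unchanged. A factor $S$ arises in Lemma~\ref{lem:mass}, where each state may receive all of the lost mass, and a factor $\sqrt S$ arises from Cauchy--Schwarz in Lemma~\ref{lem:leak}. It is natural to ask whether the recent tabular methods of \citet{LT26} and \citet{Zhang26} can remove either factor for linear mixture MDPs.

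\begin{thebibliography}{99}
\small

\bibitem[Abbasi-Yadkori et~al.(2011)]{APS11}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.

\bibitem[Ayoub et~al.(2020)]{AJSWY20}
A.~Ayoub, Z.~Jia, C.~Szepesv\'ari, M.~Wang, and L.~F. Yang. Model-based reinforcement learning with value-targeted regression. In \emph{ICML}, 2020.

\bibitem[Azuma(1967)]{Azuma67}
K.~Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Mathematical Journal}, 19:357--367, 1967.

\bibitem[Cheng et~al.(2026)]{CZL26}
Y.~Cheng, C.~Zhao, and S.~Li. Policy optimization for adversarial linear mixture MDPs with unknown transitions and bandit feedback. In \emph{UAI}, PMLR 337:1249--1270, 2026.

\bibitem[Clerico et~al.(2025)]{CFKN25}
E.~Clerico, H.~Flynn, W.~Kot{\l}owski, and G.~Neu. Confidence sequences for generalized linear models via regret analysis. arXiv:2504.16555, 2025.

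\bibitem[Csisz\'ar(1975)]{Csiszar75}
I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability}, 3:146--158, 1975.

\bibitem[Even-Dar et~al.(2009)]{EKM09}
E.~Even-Dar, S.~M. Kakade, and Y.~Mansour. Online Markov decision processes. \emph{Mathematics of Operations Research}, 34:726--736, 2009.

\bibitem[Faury et~al.(2020)]{FACF20}
L.~Faury, M.~Abeille, C.~Calauz\`enes, and O.~Fercoq. Improved optimistic algorithms for logistic bandits. In \emph{ICML}, 2020.

\bibitem[Hoeffding(1963)]{Hoeffding63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Jedra and Proutiere(2020)]{JP20}
Y.~Jedra and A.~Proutiere. Finite-time identification of stable linear systems: Optimality of the least-squares estimator. arXiv:2003.07937, 2020.

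\bibitem[Jin et~al.(2020)]{JJLSY20}
C.~Jin, T.~Jin, H.~Luo, S.~Sra, and T.~Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. In \emph{ICML}, 2020.

\bibitem[Jin et~al.(2023)]{JLRCWL23}
T.~Jin, J.~Liu, C.~Rouyer, W.~Chang, C.-Y. Wei, and H.~Luo. No-regret online reinforcement learning with adversarial losses and transitions. In \emph{NeurIPS}, 2023.

\bibitem[Kirschner et~al.(2025)]{KKMM25}
J.~Kirschner, A.~Krause, M.~Meziu, and M.~Mutn\'y. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.

\bibitem[Li et~al.(2024)]{LZZ24}
L.-F. Li, P.~Zhao, and Z.-H. Zhou. Improved algorithm for adversarial linear mixture MDPs with bandit feedback and unknown transition. In \emph{AISTATS}, PMLR 238:3061--3069, 2024. arXiv:2403.04568.

\bibitem[Li and Tsuchiya(2026)]{LT26}
M.~Li and T.~Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.

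\bibitem[Luo et~al.(2021)]{LWL21}
H.~Luo, C.-Y. Wei, and C.-W. Lee. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. In \emph{NeurIPS}, 2021.

\bibitem[Neu(2015)]{Neu15}
G.~Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In \emph{NeurIPS}, 2015.

\bibitem[P\'erivier and Goyal(2022)]{PG22}
N.~P\'erivier and V.~Goyal. Dynamic pricing and assortment under a contextual MNL demand. In \emph{NeurIPS}, 2022.

\bibitem[Robbins(1970)]{Robbins70}
H.~Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 41:1397--1409, 1970.

\bibitem[Rosenberg and Mansour(2019)]{RM19}
A.~Rosenberg and Y.~Mansour. Online convex optimization in adversarial Markov decision processes. In \emph{ICML}, 2019.

\bibitem[Ville(1939)]{Ville39}
J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

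\bibitem[Vovk and Zhdanov(2009)]{VZ09}
V.~Vovk and F.~Zhdanov. Prediction with expert advice for the Brier game. \emph{Journal of Machine Learning Research}, 10:2445--2471, 2009.

\bibitem[Zhang(2026)]{Zhang26}
M.~Zhang. B$^2$OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.

\bibitem[Zhao et~al.(2023)]{ZYWL23}
C.~Zhao, R.~Yang, B.~Wang, and S.~Li. Learning adversarial linear mixture Markov decision processes with bandit feedback and unknown transition. In \emph{ICLR}, 2023.

\bibitem[Zimin and Neu(2013)]{ZN13}
A.~Zimin and G.~Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. In \emph{NeurIPS}, 2013.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:conf}}
\label{app:conf}

\begin{proof}
Let $J$ be drawn from a probability vector $p$, and let $e_J$ be its one-hot vector. For any real vector $v$, Hoeffding's lemma and $(\max_jv_j-\min_jv_j)^2\le2\|v\|_2^2$ give
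\begin{equation}
\label{eq:brier}
\E\exp\big(\|p-e_J\|_2^2-\|p+v-e_J\|_2^2\big)=e^{-\|v\|_2^2}\,\E e^{2(v_J-\E v_J)}\le1 .
\end{equation}
Fix $h$, omit it from the notation, and set $F_1=0$. Apply \eqref{eq:brier} to the next state, conditionally on $\cF_k$ and $(s_{k,h},a_{k,h})$. It shows that $e^{F_k(\theta^*)-F_k(\theta)}$ is a supermartingale for every $\theta\in\R^d$. By Tonelli's theorem, so is its Gaussian average
\[
M_k=\frac{\int e^{F_k(\theta^*)-F_k(\theta)-d\|\theta\|_2^2}\,\mathrm d\theta}{\int e^{-d\|\theta\|_2^2}\,\mathrm d\theta},
\qquad M_1=1 .
\]
For $k\ge2$ we have $d\le\lambda_k$, so by \eqref{eq:square} the exponent in the numerator is at least
\[
\|\theta^*-\theta_k\|_{\Lambda_k}^2-\lambda_kB^2-\|\theta-\theta_k\|_{\Lambda_k}^2 .
\]
Since $\int e^{-\|\xi\|_\Lambda^2}\,\mathrm d\xi$ is proportional to $(\det\Lambda)^{-1/2}$, it follows that
\[
\|\theta^*-\theta_k\|_{\Lambda_k}^2\le\lambda_kB^2+\log M_k+\tfrac12\log\det(\Lambda_k/d).
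\]
By Ville's inequality, with probability at least $1-\zeta/H$ we have $M_k\le H/\zeta$ for all $k$. It remains to compare with the prescribed radius. With $z=Sk/(\lambda_kd)$, inequality \eqref{eq:det} gives
\[
\frac12\log\det(\Lambda_k/d)\le\frac d2\log\frac{\lambda_k}{16d}+\frac d2\log(16+16z)\le\frac{\lambda_k}{16}+d\log(4+4z).
\]
Hence $\|\theta^*-\theta_k\|_{\Lambda_k}^2\le(B^2+\frac1{16})\lambda_k+L_k\le\beta_k^2$, where the last step follows by expanding $\beta_k^2$. Now take a union bound over $h$.
\end{proof}

\section{Proof of Lemma~\ref{lem:leak}}
\label{app:leak}

\begin{proof}
Episode $1$ contributes at most $H$. Let $2\le k\le K$. Then $kS\ge4$, so $4+4Sk/(\lambda_kd)\le4+3kS\le(kS)^2$. This gives $L_k\le2\log(H/\zeta)+2\lambda_k$, and therefore $\beta_k\le\beta$.

Put $w_{k,h}=w_k(s_{k,h},a_{k,h})$ and $T_{k,h}=\sum_{s'\in\cS_{h+1}}\|\phi_{k,h}(s')\|_{\Lambda_{k,h}^{-1}}^2$. On $\cE$, each entry of $P$ and of $\Pl_k$ in layer $h$ equals $\phi^\top\theta$ for some $\theta\in\cC_{k,h}$. By Cauchy--Schwarz,
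\begin{equation}
\label{eq:width}
w_{k,h}=\sum_{s'}(P-\Pl_k)(s'\mid s_{k,h},a_{k,h})
\le2\beta\sum_{s'}\|\phi_{k,h}(s')\|_{\Lambda_{k,h}^{-1}}
\le2\beta\sqrt{S_{h+1}T_{k,h}} .
\end{equation}
Also $w_{k,h}\le1\le\beta$, so
\[
\frac{w_{k,h}^2}{4\beta^2S_{h+1}}\le\min\{1,T_{k,h}\}\le2\log(1+T_{k,h})\le2\log\frac{\det\Lambda_{k+1,h}}{\det\Lambda_{k,h}} .
\]
The last step uses $\Lambda_{k+1,h}\succeq\Lambda_{k,h}+\sum_{s'}\phi_{k,h}(s')\phi_{k,h}(s')^\top$ and $\det(I+N)\ge1+\tr N$ for $N\succeq0$. We have $\det\Lambda_{2,h}\ge d^d$, and $\det\Lambda_{K+1,h}\le(2dKS)^d$ by \eqref{eq:det}. Telescoping gives $\sum_{k=2}^Kw_{k,h}^2/S_{h+1}\le8\beta^2d\log(2KS)$. Finally,
\[
\sum_{k\ge2,\,h}w_{k,h}
\le\Big(\sum_{k\ge2,\,h}S_{h+1}\Big)^{1/2}\Big(\sum_{k\ge2,\,h}\frac{w_{k,h}^2}{S_{h+1}}\Big)^{1/2}
\le\beta\sqrt{8dHSK\log(2KS)} .\qedhere
\]
\end{proof}

\paragraph{The lagged update.} Suppose that \eqref{eq:omd} uses $\cD_k$ instead of $\cD_{k+1}$. Define $\Pl_k$ as the minimum over $\cP_{k-1}\cup\cP_k$, with $\cP_0=\cP_1$. Lemma~\ref{lem:mass} and inequalities \eqref{eq:episode}--\eqref{eq:ix} hold with the same proofs. For $k\ge3$, inequality \eqref{eq:width} holds with $\Lambda_{k-1,h}$ in place of $\Lambda_{k,h}$, because both ellipsoids contain $\theta_h^*$ and $\Lambda_{k-1,h}\preceq\Lambda_{k,h}$. The determinant ratio becomes $\det\Lambda_{k+1,h}/\det\Lambda_{k-1,h}$, which telescopes over odd and even $k$ separately. The first two episodes contribute at most $2H$. So the bound of Lemma~\ref{lem:leak} at most doubles, and so does the first term of Theorem~\ref{thm}.

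\section{Proof of Proposition~\ref{prop}}
\label{app:counter}

The shared parameter drives the modelled probability of one transition exponentially close to zero. When the data refute this, the projection abandons the action that leads to that transition. Below, $\kl$ is the binary relative entropy and $\logit p=\log\frac p{1-p}$. Asymptotic notation refers to $A\to\infty$ with $\zeta$ fixed.

\begin{proof}
\emph{The instance.} Let $\cS_2=\{x,x',y,y'\}$ and single out an action $b$. At $s_1$, action $b$ has feature $(1,0)$ for $y$ and $(0,1)$ for $y'$. Every other action has feature $(\frac45,\frac35)$ for $x$ and $(\frac15,\frac25)$ for $x'$. The remaining features at $s_1$ are zero, and all transitions to the terminal state have feature $(1,0)$. The valid first-layer parameters are $(t,1-t)$ with $t\in[0,1]$. Under such a parameter, $b$ reaches $y$ with probability $t$, and the other actions reach $x$ with probability $\mu(t)=(3+t)/5$. Let $\theta_1^*=\theta_2^*=(1,0)$. From episode $3$ on, every action other than $b$ has loss $1$ at $s_1$. All other losses are zero. With $p_k=\pi_k(b\mid s_1)$, it suffices by Lemma~\ref{lem:conf} to show that $p_k\le\frac12$ for all $k\le K$ on $\cE$.

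\emph{The confidence intervals.} On $\cE$, the values of $t$ allowed by $\cC_{k,1}$ form an interval $[\tau_k,1]$. We have $\tau_2=0$, because \eqref{eq:square} gives $\|\theta-\theta_{2,1}\|_{\Lambda_{2,1}}^2\le2+\lambda_2\le\beta_2^2$ for every valid $\theta$. On the other hand, $\|(1,-1)\|_{\Lambda_{k,1}}^2\ge2(k-1)/25$ while $\beta_k^2=\cO(\log k)$. So $\tau_{k_0}>0$ for some constant $k_0$. Each $\tau_k$ is determined by the sequence of visited states, through a rule that involves neither $A$ nor $K$. There are finitely many such sequences for $k\le k_0$. Hence the first positive $\tau_k$ is at least some constant $\tau>0$.

\emph{The first update.} The update minimizes $D(\cdot\|r_k)$, where $r_k=\qh_ke^{-\eta\lh_k}$. The minimizer copies from $r_k$ the action distributions in layer $2$ and the relative weights of the actions other than $b$ at $s_1$. Only $p=\pi(b\mid s_1)$ and $t$ remain to be chosen. By the chain rule, $(p_2,t_2)$ minimizes
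\[
\kl(p\|\tfrac1A)+\kl(p\|\tfrac12)+p\kl(t\|\tfrac12)+(1-p)\kl(\mu(t)\|\tfrac12)
\]
over $[0,1]^2$. The minimizer is interior, since the entropy has infinite slope at $0$ and $1$. Stationarity gives
\[
2\logit p_2=-\log A+\cO(1),
\qquad
p_2\logit t_2=-\tfrac15(1-p_2)\logit\mu(t_2).
\]
Since $\mu\ge\frac35$, it follows that $\log(1/t_2)=\Omega(\sqrt A)$.

\emph{Later updates.} For $k\ge2$, let $m_k=\sum_{a\ne b}r_k(s_1,a)$. Only one action is played at $s_1$, and $u_k=\qh_k$ there, so $m_k\ge1-p_k-\eta$. Up to a constant, the objective is
\[
p\log\frac p{p_k}+(1-p)\log\frac{1-p}{m_k}+\kl(p\|p_k)+p\kl(t\|t_k)+(1-p)\kl(\mu(t)\|\mu(t_k)).
\]
Its minimizer has $t_{k+1}=\max\{t_k,\tau_{k+1}\}$ and
\[
2\logit p_{k+1}-2\logit p_k=\log\frac{1-p_k}{m_k}+\kl(\mu(t_{k+1})\|\mu(t_k))-\kl(t_{k+1}\|t_k).
\]
The first term on the right is at most $4\eta$ while $p_k\le\frac12$. The second is at most $(t_{k+1}-t_k)^2/4$, so its sum over $k$ is at most $\frac14$. The third is never positive. At the first $k$ with $\tau_{k+1}>0$, which is less than $k_0$, the third term is at most $\log2-\tau\log(1/t_2)=-\Omega(\sqrt A)$.

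By induction, $2\logit p_k\le-\log A+\cO(1)$ before this update, and $2\logit p_k\le4\eta K-\Omega(\sqrt A)$ after it. Since $\eta K=\Ot(A^{1/4})$, both bounds are negative for large $A$. Thus $p_k\le\frac12$ throughout.
\end{proof}

For the lagged update, $\qh_2=\qh_1$ and the same argument applies one episode later.

\section{Supporting Lemmas}
\label{app:support}

The proofs above quote the following classical results.

\begin{lemma}[\citealp{Hoeffding63,Azuma67}]
If $X\in[a,b]$, then $\E e^{X-\E X}\le e^{(b-a)^2/8}$. If each $X_k\in[0,c]$ is $\cF_{k+1}$-measurable, then with probability at least $1-\zeta$,
\[
\sum_{k=1}^K(\E_kX_k-X_k)\le c\sqrt{K\log(1/\zeta)/2}.
\]
\end{lemma}

\begin{lemma}[\citealp{Ville39}]
If $(M_k)_{k\ge1}$ is a nonnegative supermartingale with $M_1=1$, then $\Pr[\sup_kM_k\ge1/\delta]\le\delta$ for every $\delta>0$.
\end{lemma}

\begin{lemma}[Pythagorean inequality; \citealp{Csiszar75}]
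Let $\cD$ be a compact convex set of nonnegative vectors with a common total mass. Let $r\ge0$, and let $q\in\cD$ satisfy $D(q\|r)<\infty$. If $q'$ minimizes $D(\cdot\|r)$ over $\cD$, then $D(q\|q')\le D(q\|r)-D(q'\|r)\le D(q\|r)$.
\end{lemma}

\end{document}
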